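# Optimal rate exponents for outcome-agnostic sensitivity analysis with continuous and binary treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal sensitivity bounds for causal effects depend on a conditional quantile of the outcome. Existing confidence bounds stay valid when this quantile is estimated badly, but they exceed their target by the squared quantile error. We determine how much of this excess can be removed without losing validity.

We require coverage for every conditional law of a bounded outcome, assuming only a smooth design density and, for a continuous treatment, a bound curve with Lipschitz derivative. We measure the excess over a smaller class, in which the conditional density is infinitely differentiable in the outcome, and the quantile and the density at the quantile are $s$-Hölder in $d$ covariates and Lipschitz in the dose. For known $s$, we find the optimal excess up to a factor $n^{o(1)}$, for all $s$ and $d$.

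For a continuous treatment, the oracle exponent $2/5$ is attainable exactly when $s$ reaches a threshold. The threshold is $d/4$ for $d\le10$, $d^2/(2d+20)$ for $10\le d\le20$, and $d/3$ for $d\ge20$. For a binary treatment the oracle exponent is $1/2$ and the critical dimensions are $9$ and $17$. By comparison, the guarantees for first-order bounds require $s\ge d/2$, while $s\ge d/4$ suffices in every dimension if validity is dropped.

## 1 Introduction

Bonvini and Kennedy (2022) develop two ideas for dose-response estimation. The first is that higher-order corrections can remove much of the bias of a doubly robust estimator when the nuisance functions are Hölder smooth. The second, in their supplement, is a sensitivity analysis for unmeasured confounding. The error of their estimated bounds includes the squared error of a quantile regression. This term has a known sign, so a poor quantile estimate only makes the analysis conservative.

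The two ideas are in tension. A higher-order correction would subtract an estimate of the squared quantile error. If the smoothness assumptions behind it fail, it may subtract too much, and the analysis would then understate the possible confounding. We ask how tight a bound can be at smooth distributions if it must remain valid at the others.

### 1.1 Notation & setup

We observe $n$ iid copies of $(X,A,Y)$, with $X\in[0,1]^d$ and $Y\in[-1,1]$. Fix a sensitivity parameter $\gamma>1$. Put $\tau=\gamma/(1+\gamma)$, $c_\gamma=\gamma-1/\gamma$ and $\rho(y)=y(\tau-1\{y\le0\})$, and define

$$m(y,v)=v+(y-v)\gamma^{\operatorname{sgn}(y-v)}=y+c_\gamma\rho(y-v),\qquad \Phi(a,x)=\min_v\mathbb E\{m(Y,v)\mid A=a,X=x\}.$$

The minimum is attained at the conditional $\tau$-quantile $q(a,x)$. We treat two cases together, indexed by $\iota$.

- **Continuous treatment ($\iota=1$).** Here $A\in[0,1]$ and $t\in(0,1)$ is fixed. Suppose unmeasured confounders change the treatment density by at most a factor $\gamma$. Then $\mathbb E(Y^a)\le\theta(a)=\mathbb E\{\Phi(a,X)\}$ (Bonvini et al., 2022). The target is $\psi=\theta(t)$.
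- **Binary treatment ($\iota=0$).** Here $A\in\{0,1\}$ and $t=1$. The target $\psi=\mathbb E\{AY+(1-A)\Phi(1,X)\}$ is the sharp upper bound on $\mathbb E(Y^1)$ in the model of Tan (2006); see Dorn, Guo and Kallus (2025).

Lower sensitivity bounds follow by changing the sign of $Y$.

Let $\mathcal H(\beta,s)$ contain the functions of $(a,x)$ whose Hölder-$\beta$ norm in $a$ and Hölder-$s$ norm in $x$ are at most $L$. The condition in $a$ is void when $\iota=0$. The *validity class* $\mathcal V$ consists of the laws satisfying:

- **(V1)** The joint density $p(a,x)$ is at least $1/L$ and belongs to $\mathcal H(2,d/2)$.
- **(V2)** If $\iota=1$, the curve $\theta$ has an $L$-Lipschitz derivative.

The design density is unknown. The law of $Y$ given $(A,X)$ is otherwise arbitrary and may have atoms. The *smooth class* $\mathcal S\subset\mathcal V$ also requires:

- **(S1)** $Y$ has a conditional density $f(y\mid a,x)$ on $\mathbb R$, with $|\partial_y^jf|\le L_j$ for all $j\ge0$.
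- **(S2)** $f(y\mid a,x)\ge1/L$ whenever $|y-q(a,x)|\le1/L$.
- **(S3)** Both $q$ and $\lambda(a,x)=f(q(a,x)\mid a,x)$ belong to $\mathcal H(1,s)$.

The constants $L,L_0,L_1,\dots$ are fixed and large enough in terms of $(\gamma,d,s)$; see Appendix B. Procedures may depend on these constants and on $s$.

**Definition 1.1 (Optimal excess).** Fix $\alpha\in(0,1/2)$. Let $\mathcal R_n$ be the infimum of those $\epsilon$ for which some statistic $U$ satisfies

$$\inf_{\mathbb P\in\mathcal V}\mathbb P(U\ge\psi)\ge1-\alpha\qquad\text{and}\qquad\inf_{\mathbb P\in\mathcal S}\mathbb P(U\le\psi+\epsilon)\ge1-\alpha .$$

Throughout, $r=d/s$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend on neither $n$ nor $\mathbb P$. Function norms are taken with respect to Lebesgue measure.

### 1.2 Literature review

Higher-order estimation goes back to work on quadratic and cubic functionals (Bickel and Ritov, 1988; Kerkyacharian and Picard, 1996). Robins et al. (2008, 2009) developed it for causal parameters, where the smoothness threshold $d/4$ is familiar. Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) extend it to other treatment models. Kong and Valiant (2018) show that an optimal prediction risk can be estimated with fewer observations than are needed to learn a good predictor. These works control estimation error within a model, whereas Definition 1.1 also requires coverage outside it.

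Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the second-moment method (Ingster and Suslina, 2003). The main construction is related to the detection of smooth surfaces in uniform clutter (Arias-Castro, Donoho and Huo, 2006), and to the use of unpredictable paths as priors (Arias-Castro et al., 2008).

#### 1.2.1 Review of existing doubly-valid bounds

Since $\Phi$ is a minimum, replacing $q$ by any estimate $\widehat q$ can only increase the bound. This observation underlies Dorn and Guo (2023), Dorn, Guo and Kallus (2025), and the supplement of Bonvini and Kennedy (2022). Ji, Lei and Spector (2023) use weak duality in the same way for other partially identified parameters. We study the part of this robustness in which the design is estimated well and the outcome law is unrestricted.

These first-order bounds have excess of the form "oracle rate plus squared quantile error". The oracle rate is $n^{-2/(4+\iota)}$, and the usual nonparametric rate for $q$ on $\mathcal S$ is $n^{-1/(2+r+\iota)}$. Their guarantees therefore reach the oracle exponent only for $s\ge d/2$.

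### 1.3 Main contributions

First, we construct a bound that is valid on $\mathcal V$ and improves the first-order exponent whenever $s<d/2$. It applies weak duality at a quantile function that is more accurate than the pilot estimate but is never computed.

Second, we prove a matching lower bound for every $s$ and $d$. In high dimension, the obstruction is a narrow oscillation of the outcome density that follows the unknown quantile surface.

## 2 The optimal excess

Define

$$\kappa_0=4+\iota,\qquad\kappa_1=1+\tfrac34r+\iota,\qquad\kappa_2=1+r+\iota,\qquad\kappa_3=\frac{(2+r+\iota)(d+3+2\iota)}{d+5+r+2\iota}.$$

**Theorem 2.1.** *For the classes of Section 1.1, every $d\ge1$, every $s>0$ and $\iota\in\{0,1\}$,*

$$\mathcal R_n=n^{-2/\kappa+o(1)},\qquad\kappa=\max\{\kappa_0,\ \kappa_1,\ \min(\kappa_2,\kappa_3)\}.$$

The theorem follows from Theorems 3.1 and 4.1. For a binary treatment, the exponent can be written as

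$$\frac2\kappa=\min\left\{\frac12,\ \frac{8s}{4s+3d},\ \max\left(\frac{2s}{s+d},\ \frac{2s}{2s+d}+\frac2{d+3}\right)\right\}.$$

**Corollary 2.2.** *In the setting of Theorem 2.1, the oracle exponent $2/(4+\iota)$ is attainable if and only if $s\ge s^*$, where $s^*$ is as follows.*

| Treatment | Low dimension | Intermediate dimension | High dimension |
|---|---|---|---|
| Continuous | $d/4$ for $d\le10$ | $\dfrac{d^2}{2d+20}$ for $10\le d\le20$ | $d/3$ for $d\ge20$ |
| Binary | $d/4$ for $d\le9$ | $\dfrac{d(d-1)}{2d+14}$ for $9\le d\le17$ | $d/3$ for $d\ge17$ |

*Proof.* The inequalities $\kappa_1\le\kappa_0$, $\kappa_2\le\kappa_0$ and $\kappa_3\le\kappa_0$ are equivalent, respectively, to $r\le4$, $r\le3$ and $(r-2)(d-1+\iota)\le16+4\iota$. ∎

The dependence on dimension comes from the coverage requirement.

**Proposition 2.3.** *For every $\varepsilon>0$, some estimator of $\psi$ has error at most $n^{-2/\max(\kappa_0,\kappa_1)+\varepsilon}$ with probability tending to one, uniformly over $\mathcal S$. In particular, estimation on $\mathcal S$ attains the oracle exponent whenever $s\ge d/4$.*

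For example, take a continuous treatment and $d=20$. The first-order guarantee needs $s\ge10$, and estimation is possible at the oracle exponent once $s\ge5$. Valid inference at that exponent is possible exactly when $s\ge20/3$.

## 3 Higher-order valid bounds

### 3.1 Notation

We may assume $r\ge3$. Otherwise, replacing $s$ by $d/3$ leaves $\kappa$ unchanged and enlarges $\mathcal S$, up to the constant in (S3). Fix a small $c>0$ and set

$$z=n^c,\qquad\eta=n^{-1/\kappa},\qquad\delta=n^{-1/(2+r+\iota)},\qquad N=n\eta^\iota .$$

Here $\eta^2$ is the desired excess, $\delta>\eta$ is the accuracy of the pilot quantile, and $N$ is the effective sample size. We write $a\lessapprox b$ if $a\lesssim z^{C'}b$ with $C'$ depending only on $(d,s)$. This notation absorbs logarithms.

At level $l$, divide $[0,1]^d$ into $k_l=2^{ld}$ dyadic cubes. Put $\delta_l=2^{-ls}$ and $\sigma_l=k_l^{3/2}/N^2$. Choose $l_0\le J$ with $\delta_{l_0}\asymp\delta$ and $\delta_J\asymp\eta$.

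Let $\Pi_l$ be the $L_2$ projection onto the space $\mathcal P_l$ of functions that are polynomials of degree at most $d$ on each cube. These projections are uniformly bounded in supremum norm, and they approximate $s$-Hölder functions within $O(\delta_l)$. Let $e_{Q,i}$ be a fixed orthonormal polynomial basis on $[0,1]^d$, transported to the cube $Q$ without renormalization.

Finally, put $\epsilon_n=2^{-\lceil\log_2n\rceil}$ and call $\epsilon_n\mathbb Z\cap[-n,n]$ the *grid*.

### 3.2 Preliminaries

For $\iota=1$, let $W_h(A)=1\{|A-t|\le h\}/(2h)$ and let $\omega$ be the density of $X$. For $\iota=0$, let $W_h(A)=A$ and $\omega(x)=p(0,x)$. Write $W=W_\eta(A)$ and $w=\omega/p$.

We condition on pilot estimates $\widehat q,\widehat\lambda,\widehat p,\widehat\omega$, all functions of $x$ alone, and put $\widehat w=\widehat\omega/\widehat p$. Let $\Delta_v(a,x)=\mathbb E\{m(Y,v(x))\mid a,x\}-\Phi(a,x)\ge0$. Define the first-order bound and two versions of its gap:

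$$\Lambda=\mathbb E\{Ww\,m(Y,\widehat q(X))\}+(1-\iota)\mathbb E(AY),\qquad G=\mathbb E(Ww\Delta_{\widehat q}),\qquad\overline G=\mathbb E(W\widehat w\Delta_{\widehat q}).$$

By (V2),

$$|\Lambda-G-\psi|\le L\eta^2.\tag{1}$$

We therefore need a lower confidence bound on the gap. Define a measure $\nu$ on pairs $(x,y)$ by

$$\nu(g)=\mathbb E\{W\widehat w(X)\,g(X,Y-\widehat q(X))\}.$$

For a function $u(x)$, put $\phi_u=(u-y)(1\{y\le u\}-1\{y\le0\})$ and

$$\mathcal G(u)=\nu\{u(\tau-1\{y\le0\})\}-\nu(\phi_u).$$

The identity of Knight (1998) gives $\mathcal G(u)=\nu\{\rho(y)-\rho(y-u)\}$. Hence

$$\overline G-c_\gamma\mathcal G(u)=\mathbb E(W\widehat w\Delta_{\widehat q+u})\ge0 .\tag{2}$$

Inequality (2) holds even if $u$ depends on $\mathbb P$, so we take $u$ to be a population Newton step. Let

$$\zeta(x,y)=\frac{\tau-1\{y\le0\}}{\widehat\omega(x)\widehat\lambda(x)},$$

and let $\xi$ be the density of the $x$-marginal of $\zeta\nu$. Set

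$$u=\Pi_J\xi=\sum_{l=l_0}^Ju_l,\qquad u_{l_0}=\Pi_{l_0}\xi,\qquad u_l=(\Pi_l-\Pi_{l-1})\xi\quad(l>l_0).$$

Write $u_l=\sum_{Q,i}\beta_{Q,i}e_{Q,i}$ and $B_{l,p}=k_l^{-1}\sum_{Q,i}\beta_{Q,i}^p$ for $p\in\{2,4\}$. Each coefficient is linear in $\nu$.

Next, let $K$ be a smooth, even, compactly supported kernel of order at least $2/c$. Let $\nu^z$ be the convolution of $\nu$ in $y$ with $zK(zy)$. Under every law in $\mathcal V$, the density of $\nu^z$ is $O(z)$ and its $y$-derivative is $O(z^2)$. Put $D=\nu-\nu^z$. Since $\int\phi_u\,dy=u^2/2$,

$$\mathcal G(u)=T+O(z^2\|u\|_3^3)-D(\phi_u),\qquad T=\nu\left\{u(\tau-1\{y\le0\})-\tfrac12zK(zy)u^2\right\}.\tag{3}$$

The term $T$ is a cubic polynomial in $\nu$, so it has an unbiased estimator. We use tests to check that the other two terms are small.

### 3.3 The confidence bound

A *list* is a family of functions and sets $(g_i,E_i)_{i\le M}$ with $|g_i|\le C1_{E_i}$, such that no point lies in more than $C$ of the sets. Let $\mu$ be the largest Lebesgue measure of an $E_i$. Let $\vartheta\in\mathbb R^{2M}$ collect the values $D(g_i)$ and $D(1_{E_i})$. We use two kinds of lists, polynomially many in total.

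**Slab lists.** Take a cube $Q$ of level $j\in[l_0,J]$, a polynomial $v$ on $Q$, and a polynomial $v'$ on its parent, both with grid coefficients. On $Q$, put $\chi=1\{y\le v\}-1\{y\le v'\}$.

- One list consists of the single function $(v-y)\chi/\sup_Q|v-v'|$, omitted if $v=v'$.
- For each $l\in(j,J]$, another list consists of the functions $e_{Q',i}\chi$, for level-$l$ cubes $Q'\subset Q$.

The associated sets are the parts of $\{\chi\ne0\}$ above $Q$ or $Q'$.

**Box lists.** Take a level $j\in[J,J+\log_2n]$ and powers of two $\epsilon_n\le I\le R\le n$. Form all products of a level-$j$ cube and a left-open dyadic interval of length $I$ in $[-R,R]$. The list consists of a transported basis of polynomials of degree at most $d$ in $(x,y)$ on each such box. The associated sets are the boxes.

**Algorithm 1.** Split the sample into $O(\log^2n)$ blocks of equal size. Let $\widehat\nu^{(1)},\widehat\nu^{(2)},\dots$ denote empirical versions of $\nu$ on blocks not used in Step 1.

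1. *First-order step.* Compute the pilots of Lemma A.1 and the estimator $\widehat\Lambda$ of Lemma A.2.
2. *Correction.* Define $\widehat u^{(j)}$ by replacing $\nu$ with $\widehat\nu^{(j)}$ in the coefficients of $u$. Compute
$$\widehat T=\widehat\nu^{(3)}\left\{\widehat u^{(1)}(\tau-1\{y\le0\})-\tfrac12zK(zy)\widehat u^{(1)}\widehat u^{(2)}\right\}.$$
3. *Test statistics.* Estimate each $B_{l,p}$ and each $|\vartheta|^2$ without bias, using a different block for each factor. Let $\widehat B_{l,p}$ and $\widehat\Theta$ be the respective medians of $\lceil\log^2n\rceil$ independent repetitions.
4. *Tests.* Declare a pass if, for all $l\in[l_0,J]$ and all lists,
$$\widehat B_{l,2}\le z\delta_l^2,\qquad\widehat B_{l,4}\le z(\delta_l^4+\sigma_l),\qquad\widehat\Theta\le z^2(\mu\sqrt M/N+N^{-2}).$$
5. *Output.* For a sufficiently large $C_0=C_0(d,s)$, return
$$U=\widehat\Lambda-c_\gamma\min(\widehat T,\eta)\,1\{\text{pass}\}+z^{C_0}\eta^2 .$$

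### 3.4 Upper bound on the excess

**Theorem 3.1.** *For every fixed $c>0$, Algorithm 1 satisfies*

$$\inf_{\mathcal V}\mathbb P(U\ge\psi)\to1\qquad\text{and}\qquad\inf_{\mathcal S}\mathbb P\big(U\le\psi+2n^{-2/\kappa+C_0c}\big)\to1 .$$

Since $c$ is arbitrary, this gives the upper bound in Theorem 2.1. The slab tests search within each cube for irregularities along polynomial surfaces, and they suffice when $\kappa\ge\kappa_2$. The box tests pool close pairs of observations over all cubes, and they suffice when $\kappa\ge\kappa_3$. Only one family needs to succeed, which explains the minimum in Theorem 2.1.

## 4 Lower bound on the excess

**Theorem 4.1.** *For the classes of Section 1.1 and every $\kappa'\in(0,\kappa)$, we have $\mathcal R_n\gtrsim n^{-2/\kappa'}$ for large $n$. This remains true if the design is known and uniform, and coverage is required only for laws with uniformly bounded conditional densities.*

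The proof uses three constructions. A two-point comparison gives $\kappa_0$. Replacing many small quantile shifts by a few large ones, with three matching moments, gives $\kappa_1$.

The third construction draws the quantile surface at random on several scales. It then perturbs the outcome density within distance $O(\eta)$ of that surface. The quantile is unchanged, but $\psi$ rises by order $\eta^2$. We show that no test detects the perturbation when $\kappa'<\min(\kappa_2,\kappa_3)$.

## 5 Conclusions and future directions

In the model studied here, higher-order corrections are compatible with coverage under arbitrary outcome laws. That coverage raises the smoothness needed for the oracle exponent above $d/4$ once there are more than ten covariates, or nine for a binary treatment.

Our results identify exponents and leave subpolynomial factors open. We do not treat adaptation to $s$, a fixed finite number of derivatives in the outcome, or the gains from more smoothness in the dose. Algorithm 1 also uses too many slab tests to be practical, and a cheaper version would be valuable.

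## A Proof of Theorem 3.1 and Proposition 2.3

We write "whp" for probability $1-o(1)$, uniformly over the class in question. Since $N=\eta^{-(\kappa-\iota)}$, the inequality $\kappa\ge\max(\kappa_0,\kappa_1)$ gives

$$N\ge\eta^{-4},\qquad\sigma_J\lesssim\eta^2,\qquad\delta^3\le\eta^2.\tag{4}$$

The last relation uses $3\max(4,1+3r/4)\ge4+2r$. Now $k_J\lesssim(N\eta)^{4/3}$ and $\sigma_{l_0}/\delta^4\asymp\delta^{r/2}(\delta/\eta)^{2\iota}$, so also

$$k_J\lesssim N^2\eta^4,\qquad k_J^2\lesssim N^3\eta^4,\qquad\sigma_{l_0}\lesssim\delta^4.\tag{5}$$

We truncate $\widehat p,\widehat\omega,\widehat\lambda$ to a fixed compact subinterval of $(0,\infty)$ that contains their targets. Then $\xi$, each $u_l$, and the $x$-marginal density of $\nu$ are bounded. For any vector of functions $g$,

$$\operatorname{Cov}\{\widehat\nu(g)\}\preceq C(\log^2n)\,\nu(gg^\top)/N.\tag{6}$$

### A.1 Step 1: Pilots and the first-order term

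**Lemma A.1.** *There are pilots with the following properties.*

*(i) On $\mathcal V$, whp $|\widehat p-p|+|\widehat\omega-\omega|\le\eta\log^Cn$ on $\{W>0\}$.*

*(ii) The estimate $\widehat q$ is bounded and belongs to $\mathcal P_{l_0}$. On $\mathcal S$, whp $\|\widehat q-q(t,\cdot)\|_\infty\le\delta\log^Cn$ and $\|\widehat\lambda-\lambda(t,\cdot)\|_\infty\le\delta^{1/2}\log^Cn$.*

*Proof.* For (i), project weighted empirical measures of $X$ onto $\mathcal P_l$ with $k_l\asymp\eta^{-2}$. Use weight $W$ for $\widehat p$, and weight $1$ or $1-A$ for $\widehat\omega$. The bias is $O(\eta)$ by (V1). Bernstein's inequality bounds the stochastic error by $(k_l/N)^{1/2}\log^Cn\lesssim\eta\log^Cn$.

For (ii), fix a level-$l_0$ cube $Q$. The event $E=\{X\in Q,|A-t|\le\delta\}$ has probability $\pi\asymp1/(n\delta^2)$. Let $\widehat q$ on $Q$ minimize the norm of the block average of

$$1_E\,(e_{Q,i}(X))_i\,(1\{Y\le v(X)\}-\tau)$$

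over a $\delta$-net of the polynomials $v$ bounded by $2$ on $Q$. By Bernstein's inequality, whp all these averages are within $\pi\delta\log^Cn$ of their means.

The net contains some $v^*$ with $|v^*-q|\lesssim\delta$ on $E$, and its mean vector is $O(\pi\delta)$. Put $g=\widehat q-v^*$ on $Q$, and let $F$ be the conditional distribution function of $Y$. Taking the inner product with the coefficients of $g$ gives

$$\pi\|g\|_\infty^2\lesssim\mathbb E\big[1_E\,g\,\{F(\widehat q)-F(v^*)\}\big]\lesssim\pi\delta(\log^Cn)\|g\|_\infty .$$

The first inequality uses (S2), boundedness of $g$, and equivalence of norms on polynomials.

On a new block, define $\widehat\lambda$ by projecting onto $\mathcal P_{l_0}$ the empirical measure of $X$ with weights

$$W_\delta(A)1\{|Y-\widehat q(X)|\le\delta\}/\{2\delta\widehat p(X)\}.$$

Its bias is at most $\delta\log^Cn$. Bernstein's inequality bounds its stochastic error by $(n\pi\delta)^{-1/2}\log^Cn\asymp\delta^{1/2}\log^Cn$. ∎

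On $\mathcal S$, Taylor expansion gives $\tau-F(\widehat q)=\lambda(q-\widehat q)+O(|q-\widehat q|^2)$. By Lemma A.1, (S3) and $\delta^{3/2}\le\eta$, we get $\xi=q(t,\cdot)-\widehat q+O(\eta\log^Cn)$. Since $\widehat q\in\mathcal P_{l_0}$, whp

$$\|u_l\|_\infty\le\delta_l\log^Cn,\qquad\|\widehat q+u-q(t,\cdot)\|_\infty\le\eta\log^Cn.\tag{7}$$

Moreover, (S1) and the order of $K$ imply that $D$ has total variation $O(n^{-2})$ on $\mathcal S$.

**Lemma A.2.** *There is an estimator with $|\widehat\Lambda-\Lambda|\lessapprox\eta^2$ whp on $\mathcal V$.*

*Proof.* We undersmooth on a separate block, in the spirit of Newey and Robins (2018). Let $\widetilde p,\widetilde\omega$ be untruncated projection estimators on cubes of volume $\asymp\eta^4$. If $\iota=1$, take $\widetilde p$ to be linear in $a$ on $\{W>0\}$. Their biases are $O(\eta^2)$ and their pointwise variances are $\lessapprox1/(N\eta^4)\le1$. Put

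$$\widetilde w=\widehat w+(\widetilde\omega-\widehat w\widetilde p)/\widehat p .$$

Then $\mathbb E\widetilde w-w=(\widehat w-w)(1-p/\widehat p)+O(\eta^2)$, whose absolute value is $\lessapprox\eta^2$.

Let $\widehat\Lambda$ average $W\widetilde w\,m(Y,\widehat q)+(1-\iota)AY$ over another block. Its expected variance given $\widetilde w$ is $\lessapprox1/N$. Its mean given $\widetilde w$ is a block average of variables bounded by $C(1+W)$, and so also has variance $\lessapprox1/N$. Apply (4) and Chebyshev's inequality. ∎

### A.2 Step 2: The tests

Let $b_l(x)$ be $\delta_l$ plus the supremum of $|u_l|$ over the level-$l$ cube containing $x$.

**Lemma A.3.** *On $\mathcal S$, the tests pass whp. On $\mathcal V$, whp a pass implies*

$$\int b_l^2\lessapprox\delta_l^2,\qquad\int b_l^4\lessapprox\delta_l^4+\sigma_l,\tag{8}$$

*and, for every list and every coefficient vector $a$,*

$$\Big|D\Big(\sum_ia_ig_i\Big)\Big|\lessapprox|a|\,\big(\mu^{1/2}M^{1/4}N^{-1/2}+N^{-1}\big).\tag{9}$$

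*Proof.* We suppress the logarithms from (6).

Write $k=k_l$. The estimated coefficient vector of $u_l$ has covariance $\Sigma\preceq C(k/N)I$. Expand the product of $p$ independent copies into orthogonal terms. The $j$th entrywise power of $\Sigma$ has operator norm at most $\|\Sigma\|_{\rm op}^j$, so one estimate of $B_{l,p}$ has variance at most

$$Ck^{-2}\sum_{j=1}^p(k/N)^j\sum_{Q,i}\beta_{Q,i}^{2(p-j)}\lesssim\sum_{j=1}^pB_{l,p}^{2-2j/p}\,\varsigma_p^{2j/p},\qquad\varsigma_p=k^{-1/2}(k/N)^{p/2}.$$

For $p=4$, we used $\sum\beta^6\le(kB_{l,4})^{3/2}$ and $\sum\beta^2\lesssim kB_{l,4}^{1/2}$. By the Chebyshev and Young inequalities, the error is at most $B_{l,p}/2+C\varsigma_p$ with probability at least $3/4$. Here $\varsigma_4=\sigma_l$, and $\varsigma_2\lesssim\eta^2\lesssim\delta_l^2$ by (5).

For a list, let $g$ be the vector of its $2M$ functions, including the indicators. Let $\overline\nu$ be the sum of $\nu$ and its convolution with $z|K(zy)|$. By (6) and Cauchy–Schwarz, the estimate of $\vartheta$ has covariance $\Sigma\preceq C\overline\nu(gg^\top)/N$.

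By bounded overlap, the absolute row sums of $\overline\nu(gg^\top)$ are $\lesssim\overline\nu(E_i)\le|D(1_{E_i})|+Cz\mu$. Hence the Frobenius norm satisfies

$$\|\Sigma\|_F\lesssim(|\vartheta|+z\mu\sqrt M)/N .$$

The inner product of two independent estimates has variance $2\vartheta^\top\Sigma\vartheta+\|\Sigma\|_F^2$. With probability at least $3/4$, its error is therefore at most $|\vartheta|^2/2+C(z\mu\sqrt M/N+N^{-2})$.

Taking medians reduces each failure probability to $\exp\{-(\log^2n)/8\}$, so all these error bounds hold simultaneously whp. A pass then gives (8) by norm equivalence and (9) by Cauchy–Schwarz. On $\mathcal S$, (7) and $|\vartheta|\lesssim n^{-2}$ imply a pass. ∎

### A.3 Step 3: The smooth part

By (8),

$$\|b_l\|_3^3\le\|b_l\|_2\|b_l\|_4^2\lessapprox\delta_l^3+\delta_l\sigma_l^{1/2}.$$

The last term increases with $l$, because $r\ge3$. Writing $\overline b=\sum_lb_l$, (4) gives

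$$\|u\|_3^3\le\|\overline b\|_3^3\lessapprox\eta^2.\tag{10}$$

The statistic $\widehat T$ is unbiased for $T$. By (6), $\operatorname{var}(\int g\widehat u)\lessapprox\|g\|_2^2/N$ and $\sup_x\mathbb E\widehat u(x)^2\lessapprox1+k_J/N$. Conditioning successively on the three blocks and using (4)–(5),

$$\operatorname{var}(\widehat T)\lessapprox N^{-1}(1+k_J/N)^2\lesssim\eta^4.\tag{11}$$

### A.4 Step 4: The rough part

**Lemma A.4.** *If (8) and (9) hold and $\kappa\ge\kappa_2$, then $|D(\phi_u)|\lessapprox\eta^2$.*

*Proof.* The assumption gives $k_J\lesssim N\eta$. Round the coefficients of each $\Pi_j\xi$ to the grid, obtaining $v_j$, and put $v_{l_0-1}=0$. Replacing $u$ by $v_J$ changes $D(\phi_u)$ by $O(1/n)$. Also $|v_l-v_{l-1}|\le2b_l$. With $\chi_j=1\{y\le v_j\}-1\{y\le v_{j-1}\}$,

$$\phi_{v_J}=\sum_j(v_j-y)\chi_j+\sum_{j<l}(v_l-v_{l-1})\chi_j .$$

For a term of the first sum, apply (9) on each level-$j$ cube, with $M=1$, $|a|\lesssim b_j$ and $\mu\lesssim b_j/k_j$. Summing over cubes and using (8) gives

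$$|D\{(v_j-y)\chi_j\}|\lessapprox\delta_j^{3/2}(k_j/N)^{1/2}+\delta_jk_j/N.$$

For a term of the second sum, apply (9) on each level-$j$ cube $Q$, with $M\asymp k_l/k_j$, $\mu\lesssim b_j/k_l$ and $|a|^2\lesssim k_l\int_Qb_l^2$. Cauchy–Schwarz over $Q$ gives

$$|D\{(v_l-v_{l-1})\chi_j\}|\lessapprox\delta_l\left\{\delta_j^{1/2}(k_jk_l)^{1/4}N^{-1/2}+(k_jk_l)^{1/2}/N\right\}.$$

The right side increases with $j$. Both kinds of terms are thus bounded by

$$\max_l\{\delta_l^{3/2}(k_l/N)^{1/2}+\delta_lk_l/N\}.$$

Since $r\ge3$, the maximum is attained at $l=J$, where it is $O(\eta^2)$. There are $O(\log^2n)$ terms. ∎

**Lemma A.5.** *If (8) and (9) hold and $\kappa\ge\kappa_3$, then $|D(\phi_u)|\lessapprox\eta^2$.*

*Proof.* The assumption is equivalent to

$$\delta^{d+1-r}\le N^2\eta^{d+3}.\tag{12}$$

*A bound for piecewise polynomials.* Consider level-$j$ cubes of total volume $\pi$. Above each cube, take one interval in $[-R,R]$ with grid endpoints and length at most $I$. Let $g$ be a polynomial of degree at most $d$ and size at most $B$ on each resulting box, and zero elsewhere. Each interval splits into dyadic intervals, at most two of each length. Applying (9) to the box lists gives

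$$|D(g)|\lessapprox\pi^{1/2}B\left\{(k_jIR)^{1/4}N^{-1/2}+k_j^{1/2}/N\right\}.\tag{13}$$

*The decomposition.* For $j\ge J$, put $o_j=2^{-j}\sum_l2^lb_l$. The oscillation of $u$ on a level-$j$ cube is $O(o_j)$. Let $H=\sum_lb_l/\delta_l\ge1$, so that $\int H^2\lessapprox1$.

Let $j^*(x)$ be the first $j\ge J$ with $o_j\le\eta H$. It is constant on level-$J$ cubes and at most $J+\log_2n$. Moreover, $\eta\lesssim o_j\le\overline b$ for $J\le j\le j^*$.

Let $c_j(x)$ be the value of $u$ at the center of the level-$j$ cube containing $x$, rounded to the grid. Then $|u-c_j|\lesssim o_j$ for $j\le j^*$. With $\phi_j=(u-y)(1\{y\le c_j\}-1\{y\le0\})$,

$$\phi_u=\phi_J+\sum_{j>J}1\{j\le j^*\}(\phi_j-\phi_{j-1})+(\phi_u-\phi_{j^*}).$$

The last term lies between $0$ and a function $\overline\phi$. On each level-$j^*$ cube, $\overline\phi$ equals $Co_{j^*}$ times the indicator of a grid interval of length $O(o_{j^*})$. Since $\nu$ is nonnegative and $\nu^z$ has density $O(z)$,

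$$|D(\phi_u-\phi_{j^*})|\le|D(\overline\phi)|+Cz\int\overline\phi,\qquad\int\overline\phi\lesssim\eta^2\int H^2\lessapprox\eta^2 .$$

All remaining terms have the form covered by (13).

*Level $J$.* For $\phi_J$ and $\overline\phi\,1\{j^*=J\}$, we have $B,I,R\lesssim\overline b$. Group the cubes by the dyadic size $b$ of $\overline b$. By (10), each group has $\pi b^3\lessapprox\eta^2$. By (13) and (5), its contribution is

$$\lessapprox\eta k_J^{1/4}N^{-1/2}+k_J^{1/2}/N\lesssim\eta^2 .$$

*Levels $j>J$.* For $1\{j\le j^*\}(\phi_j-\phi_{j-1})$ and $\overline\phi\,1\{j^*=j\}$, we have $B,I\lesssim o_j$ and $R\lesssim\overline b$. Group the cubes by the index $l$ maximizing $2^lb_l$, the index $l'$ maximizing $b_{l'}$, and the dyadic sizes $b,b'$ of $b_l,b_{l'}$. There are polylogarithmically many groups.

In a nonempty group, $\eta b_l/\delta_l\le\eta H<2o_j\lessapprox2^{l-j}b_l$. Hence $2^{j-l}\lessapprox\delta_l/\eta$. By (8), the volume $\pi$ of the group satisfies

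$$\pi^2b^5b'\lessapprox\delta_l^2(\delta^4+\sigma_l).$$

To see this when $l'\ge l$, factor the left side as $(\pi b^2)^{1/2}(\pi b^4)(\pi b'^2)^{1/2}$. When $l'<l$, factor it as $(\pi b^2)(\pi b^4)^{3/4}(\pi b'^4)^{1/4}$.

Consequently, (13) is $\lessapprox(F_l/N^2)^{1/4}+(F'_l/N^2)^{1/2}$, where

$$F_l=\delta_l^2(\delta^4+\sigma_l)k_l(\delta_l/\eta)^{(d-5)_+},\qquad F'_l=\delta_l^2k_l(\delta_l/\eta)^{(d-2)_+}.$$

It remains to show $F_l\lesssim N^2\eta^8$ and $F'_l\lesssim N^2\eta^4$. Each is a sum of at most two geometric sequences in $l$, so it suffices to check the endpoints.

At $l=J$, both bounds follow from (4) and (5). At $l=l_0$, these relations also suffice when the exponent of $\delta/\eta$ is zero. Otherwise, (5) and (12) give

$$F_{l_0}\asymp\delta^{d+1-r}\eta^{5-d}\le N^2\eta^8,\qquad F'_{l_0}\asymp\delta^{d-r}\eta^{2-d}\le N^2\eta^5/\delta\le N^2\eta^4.\qquad∎$$

### A.5 Step 5: Conclusion

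First consider $\mathcal V$. If the tests fail, coverage follows from (1), Lemma A.2 and $G\ge0$.

If they pass, one of Lemmas A.4 and A.5 applies. By (3), (10) and (11), whp $|\widehat T-\mathcal G(u)|\lessapprox\eta^2$. Since $\Delta_{\widehat q}\ge0$, Lemma A.1 gives $|G-\overline G|\le\eta(\log^Cn)\overline G$. Together with (2), this yields

$$c_\gamma\min(\widehat T,\eta)-G\lessapprox\eta^2 .$$

Coverage again follows from (1) and Lemma A.2.

On $\mathcal S$, the tests pass whp. Bounded density gives $\Delta_v\lesssim(v-q)^2$, so $\overline G\le\delta^2\log^Cn=o(\eta)$. By (2) and (7), $\overline G-c_\gamma\mathcal G(u)\lessapprox\eta^2$. Thus both $c_\gamma\widehat T$ and $c_\gamma\min(\widehat T,\eta)$ differ from $G$ by $\lessapprox\eta^2$. This proves Theorem 3.1.

For Proposition 2.3, replace $\kappa$ by $\max(\kappa_0,\kappa_1)$ and use $\widehat\Lambda-c_\gamma\widehat T$. Only Step 4 used $\kappa_2$ or $\kappa_3$. That step is unnecessary on $\mathcal S$, where $|D(\phi_u)|\lesssim n^{-2}$. ∎

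## B Proof of Theorem 4.1

It suffices to consider $\kappa'$ close to $\kappa$. In this appendix, $\eta=n^{-1/\kappa'}$ and $N=n\eta^\iota$, while $\delta$ is unchanged. Other notation from Section 3 is reset.

We construct two priors whose mixtures of $n$-sample laws are at total variation distance $o(1)$. With probability tending to one:

- the *null* prior produces a law in $\mathcal S$ with $\psi\le v_n$;
- the *alternative* prior produces a law in $\mathcal V$ with $\psi\ge v_n+c'\eta^2$.

Here $v_n$ is deterministic and $c'>0$ is a constant. If $\mathcal R_n<c'\eta^2$, some event $\{U\ge v_n+c'\eta^2\}$ has probability at most $\alpha+o(1)$ under the first mixture and at least $1-\alpha-o(1)$ under the second. This is impossible for large $n$.

### B.1 A family of outcome densities

Let $A$ and $X$ be independent and uniform. Choose $y_0>0$ and a smooth density $f_*$, supported in $[-1,1]$, with $\tau$-quantile $0$ and $f_*=1$ on $[-2y_0,2y_0]$. Choose smooth functions $g_0,g_1,\dots$ with pairwise disjoint supports in $\{y_0<|y|<2y_0\}$, such that

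$$\int_0^\infty g_l=1=-\int_{-\infty}^0g_l,\qquad\int_0^\infty yg_l=\int_{-\infty}^0yg_l=0 .$$

We use densities of the form

$$f(y\mid a,x)=f_*(y)+\sum_l\xi_l(a,x)g_l(y)+\partial_y^2\Psi(y;a,x).$$

Here $\Psi$ is smooth in $y$, supported in $(-y_0,y_0)$, and satisfies $|\partial_y^2\Psi|\le1/2$. The sum $\xi=\sum_l\xi_l$ satisfies $|\xi|<y_0$.

These perturbations leave the conditional mean unchanged. For $|v|\le y_0$, direct integration gives

$$\int m(y,v)f\,dy=\Phi_*+c_\gamma\{v^2/2-\xi v+\Psi(v)\},$$

where $\Phi_*$ is a constant. The minimizer lies in this range, so

$$\Phi=\Phi_*+c_\gamma\Big[-\xi^2/2+\min_v\{(v-\xi)^2/2+\Psi(v)\}\Big].\tag{14}$$

For both treatment types, $\psi$ is a constant plus a positive multiple of $\int\Phi(t,x)\,dx$.

Fix smooth $[0,1]$-valued bumps $B_1$ and $B$. The first is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. The second is supported in $(0,1)^d$ and equals $1$ on the *plateau* $[1/4,3/4]^d$. For a cube $Q$, let $x_Q$ denote local coordinates in $[0,1]^d$. When $\iota=0$ and $h$ is small, $B_1((a-t)/h)=a$, so the formulas below cover both cases.

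We take $L$ to exceed the constants arising in the membership checks below. With $\Psi_2$ as in Section B.3, we take

$$L_j\ge1+\|f_*^{(j)}\|_\infty+\|\Psi_2^{(j+2)}\|_\infty+\max_{l\le j}\|g_l^{(j)}\|_\infty .$$

Each null density uses boundedly many $\xi_l$, all tending to zero uniformly. It therefore satisfies (S1) for large $n$.

### B.2 The case $\kappa=\kappa_0$

Take $\xi=0$. Under the null, take $\Psi=0$. Under the alternative, take $\Psi=\eta^2B_1((a-t)/\eta)\Psi_1(y)$, where $\Psi_1$ is a fixed bump equal to $1$ near zero.

By (14), condition (V2) holds and $\psi$ increases by order $\eta^2$. The Kullback–Leibler divergence between the sample laws is $O(N\eta^4)=o(1)$.

### B.3 The case $\kappa=\kappa_1>\kappa_0$

Here $r>4$. Fix $b\in(0,y_0)$ with $b\|g_0\|_\infty\le1/2$. Under both priors, take a fixed $\Psi=\Psi_2(y)\ge0$ that vanishes near zero and is positive at $\pm b$. On $k\asymp\eta^{-r}$ equal cubes, put

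$$\xi=\xi_0=B_1((a-t)/\eta)\sum_Q\zeta_QB(x_Q),$$

with iid symmetric coefficients. Under the null, $\zeta_Q=\pm\eta$. Under the alternative, $|\zeta_Q|=b$ with probability $\eta^2/b^2$, and $\zeta_Q=0$ otherwise.

The null laws have $q=\xi$ and $\lambda=1$, and they belong to $\mathcal S$. Since $k\eta^2\to\infty$, the fraction of nonzero coefficients under the alternative is $(1+o_{\mathbb P}(1))\eta^2/b^2$. Expression (14) has two bounded derivatives in $\xi$, so (V2) holds with probability tending to one.

At $a=t$, the two values of $\int\xi^2dx$ agree up to $o_{\mathbb P}(\eta^2)$. The minimum in (14) is zero under the null. It is always nonnegative, and it is positive at $\xi=\pm b$. The targets are therefore separated by order $\eta^2$.

Condition on the design. Let $n_Q$ count the observations with $X\in Q$ and $|A-t|\le2\eta$. Relative to $f_*+\Psi_2''$, the mixture likelihood in $Q$ is

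$$\mathbb E\prod_i\{1+\zeta_Q\,c_i\,g_0(Y_i)\},\qquad c_i\in[0,1].$$

It is at least $2^{-n_Q}$, and the terms in its expansion are orthogonal. The first three moments of $\zeta_Q$ agree under the two priors. For $j\ge4$, the $j$th moments differ by at most $\eta^2b^{j-2}$. The chi-squared divergence in $Q$ is thus at most $C\eta^44^{n_Q}1\{n_Q\ge4\}$.

The count $n_Q$ is binomial with mean $O(N/k)=o(1)$. Summing over cubes and averaging over the design bounds the squared Hellinger distance by

$$Ck\eta^4(N/k)^4\asymp\eta^{4(\kappa_1-\kappa')}\to0 .$$

### B.4 The remaining case

Assume $\max(\kappa_0,\kappa_1)<\kappa'<\min(\kappa_2,\kappa_3)$. Then $r>3$ and $\delta^3\le\eta^2$. For some $c_0>0$,

$$\max\{N\eta^{1+r},\ \ N^2\eta^{d+3}\delta^{r-d-1},\ \ \eta/\delta\}\le n^{-c_0}.\tag{15}$$

#### Step 1: The priors

Let $z\asymp n^c$ be a power of two, with $c$ small in terms of $(c_0,d,s)$. Use nested dyadic partitions with side lengths $h_l=h_0z^{-l}$, where $h_0^s\asymp\delta$. Put $\delta_l=h_l^s$ and $a_l=\delta_l/z$.

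Let $J$ be the last index with $\delta_J\ge z^2\eta$. Then $J$ is bounded, $\delta_J\le z^{2+s}\eta$, and $a_l\ge z\eta$ for $l\le J$.

Give each cube at levels $0,\dots,J$ an independent vector $\zeta_Q\in\mathbb R^{d+1}$, with a fixed smooth, symmetric, compactly supported density. Define

$$u_l(x)=a_l\sum_{Q\text{ of level }l}B(x_Q)\,\zeta_Q^\top(1,x_Q),\qquad u=\sum_{l=0}^Ju_l,\qquad\xi_l=B_1((a-t)/\delta_l)\,u_l(x).$$

Let $\mathcal X_0$ contain the points that lie in a plateau at every level. Its volume is $2^{-d(J+1)}$, which is bounded below.

Fix an integer $R>\max(d,1/c)$. Choose a smooth, even, compactly supported $\Psi_3$ with $0<\Psi_3(0)\le1$ and $|\Psi_3''|\le1/2$, such that $\Psi_3''$ is orthogonal to all polynomials of degree below $R$. Such a function is obtained by cancelling the moments of a bump with bumps supported away from zero, then scaling down.

Under the null, take $\Psi=0$. Under the alternative, take

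$$\Psi(y;a,x)=\eta^2B_1((a-t)/\eta)\,1_{\mathcal X_0}(x)\,\Psi_3\big((y-u(x))/\eta\big).$$

#### Step 2: Membership and separation

Under the null, $q=\xi$ and $\lambda=1$. The Hölder-$s$ norm of $q$ in $x$ and its Lipschitz norm in $a$ are $O(1/z)$, so (S2) and (S3) hold.

For $\iota=1$, (14) gives

$$\|\theta''\|_\infty\lesssim\sum_{l'\le l}\delta_l^{-2}\Big|\int u_lu_{l'}\Big| .$$

The diagonal terms are $O(z^{-2})$. Conditionally on $u_{l'}$, an off-diagonal integral is centered with standard deviation $O(\delta_l^{1+r/2})=o(\delta_l^2)$. Thus (V2) holds with probability tending to one.

Where the alternative perturbs the density, we have $\xi=u$. Since $\Psi_3'(0)=0$, the minimizer in (14) is unchanged. Hence $\Phi$ increases by exactly

$$c_\gamma\Psi_3(0)\,\eta^2B_1((a-t)/\eta)\,1_{\mathcal X_0}(x).$$

This preserves (V2) and raises $\psi$ by a deterministic amount of order $\eta^2$.

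The level-zero cubes are independent, so $\int u^2$ has standard deviation $O(\delta^{2+r/2})=o(\eta^2)$. This gives the required separation.

#### Step 3: Conditioning on the outer observations

Call an observation *inner* if $|Y|\le y_0$, and *outer* otherwise. Under every law considered, the conditional probability of being inner is $2y_0$. The joint law of the coefficients and the outer data, including their indices, is the same under both priors.

The supports of the $g_l$ are disjoint. The posterior given the outer data is therefore a product over all cubes and levels. For a level-$l$ cube, the log-likelihood is $\sum_i\log(1+a_l\zeta_Q^\top e_i)$, where

$$e_i=B_1((A_i-t)/\delta_l)\,B(X_{i,Q})\,g_l(Y_i)\,(1,X_{i,Q}).$$

Given the coefficients, these vectors are iid and bounded. They are nonzero with probability $O(\delta_l^{r+\iota})$ and have mean $O(a_l\delta_l^{r+\iota})$. Also $n\delta_l^{r+\iota}\lesssim\delta_l^{-2}$. By Bernstein's inequality, with probability tending to one, every cube satisfies

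$$\#\{i:e_i\ne0\}\lesssim\delta_l^{-2},\qquad\Big|\sum_ie_i\Big|\lesssim\delta_l^{-1}\log n .$$

On this event, the derivatives of orders $1,\dots,R$ of each log-likelihood are uniformly bounded. Every posterior density then has bounded $C^R$ norm and support in a fixed compact set. We condition on such outer data from now on.

Under the null, the $n'\le n$ inner observations are iid uniform. Under the alternative, given the coefficients, they have relative density $1+\partial_y^2\Psi$. Let $u,u'$ be independent posterior draws. Put $\Delta=u-u'$ and $\Gamma(v)=\int\Psi_3''(y)\Psi_3''(y+v)\,dy$. The second-moment identity and $(1+x)^{n'}\le e^{n'x}$ give

$$1+\chi^2\le\mathbb Ee^S,\qquad S=\lambda_n\int_{\mathcal X_0}\Gamma(\Delta(x)/\eta)\,dx,\qquad0\le\lambda_n\lesssim N\eta.\tag{16}$$

The function $\Gamma$ is bounded, compactly supported, and orthogonal to polynomials of degree below $R$.

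#### Step 4: Averaging over one level

Let $\mathbb E_l$ integrate over the level-$l$ coefficients only. For distinct $x,x'\in\mathcal X_0$ in the same level-$l$ cube, we claim that

$$|\mathbb E_l\Gamma(\Delta(x)/\eta)|\lesssim(\eta/a_l)^{R+1},\tag{17}$$

$$|\mathbb E_l\{\Gamma(\Delta(x)/\eta)\Gamma(\Delta(x')/\eta)\}|\lesssim\frac\eta{a_l}\min\left\{1,\Big(\frac{\eta h_l}{a_l|x-x'|}\Big)^{R+1}\right\},\tag{18}$$

uniformly in the other coefficients.

Let $V_1,V_2$ be the inner products of $\zeta_Q-\zeta_Q'$ with $(1,x_Q)$ and $(0,(x'-x)/|x'-x|)$. These two vectors are uniformly linearly independent. Hence $(V_1,V_2)$ has a density with bounded support and bounded $C^R$ norm. Up to terms from the other levels,

$$\Delta(x)=a_lV_1,\qquad\Delta(x')=a_lV_1+a_l|x-x'|V_2/h_l .$$

For any $g$ with bounded $C^R$ norm, Taylor's theorem and the vanishing moments give $|\int\Gamma((v-v_0)/\epsilon)g(v)\,dv|\lesssim\epsilon^{R+1}$. Applied to $V_1$, this proves (17). For (18), apply it, or the trivial bound, to the integral over $V_2$. The first factor restricts $V_1$ to an interval of length $O(\eta/a_l)$, which proves the claim.

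Write $S=\sum S_{Q'}$ over the level-$J$ cubes. By (15), $|S_{Q'}|\lesssim N\eta\delta_J^r=o(1)$. For a level-$l$ cube $Q$, put $T_Q=\sum_{Q'\subset Q}S_{Q'}^2$. Integrating (18) gives the deterministic bound

$$\mathbb E_lT_Q\le\varepsilon_l:=C(N\eta)^2\delta_l^{2r}(\eta/a_l)^{d+1}.$$

The sequence $\varepsilon_l$ is geometric. By (15),

$$\varepsilon_J\lesssim z^{2(2+s)r}n^{-2c_0},\qquad h_0^{-d}\varepsilon_0\lesssim z^{d+1}n^{-c_0}.$$

For small enough $c$, it follows that

$$z^d\max_l\varepsilon_l\to0,\qquad h_0^{-d}\varepsilon_0\to0.\tag{19}$$

#### Step 5: Iterating over levels

Let $\mathcal F_l$ be generated by both sets of coefficients at levels up to $l$, with $\mathcal F_{-1}$ trivial. Put $Z_l=\mathbb E(\sum S_{Q'}^2\mid\mathcal F_l)$.

Given $\mathcal F_{J-1}$, the variables $S_{Q'}$ are independent. By (17) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E(e^S\mid\mathcal F_{J-1})\le\exp(Cnz^{-R}+Z_{J-1}).$$

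For $0\le l<J$, write $Z_l=\sum_Q\mathbb E(T_Q\mid\mathcal F_l)$, summing over level-$l$ cubes. Each cube has $z^d$ children, so each summand lies in $[0,z^d\varepsilon_{l+1}]$. Each summand depends only on the coefficients of $Q$ and its ancestors, so the summands are independent given $\mathcal F_{l-1}$.

Since $J$ is bounded, (19) and $e^x\le1+2x$ on $[0,1]$ give, for large $n$,

$$\mathbb E\{\exp(2^{J-1-l}Z_l)\mid\mathcal F_{l-1}\}\le\exp(2^{J-l}Z_{l-1}).$$

Iterating, and using $Z_{-1}\le h_0^{-d}\varepsilon_0$, we obtain

$$\mathbb Ee^S\le\exp(Cnz^{-R}+2^Jh_0^{-d}\varepsilon_0)\to1 .$$

By (16), the conditional chi-squared divergence tends to zero, uniformly on the event of Step 3. The outer data have the same law under both mixtures, so the total variation distance between the mixtures tends to zero. ∎
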